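# A Cubic Law for the Error of the Replica Theory of LoRA Fine-Tuning in Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the replica-symmetric theory of rank-one LoRA of Duranthon, Boncoraglio and Zdeborová is at large sample ratio. We treat linear attention on $T$ tokens, fine-tuned on $\alpha D$ fresh Gaussian sequences. The error of the frozen layer has operator norm $O(\sqrt D)$, and the effective noise $\Delta_{\rm eff}$ is positive. Let $\varepsilon=\exp(-T^2(T+1)^2\alpha^2/4\Delta_{\rm eff})$. We prove that, as $D\to\infty$ and then $\alpha\to\infty$, the minimum of the training objective exceeds its predicted value by $\varepsilon^{3+o(1)}$. The prediction is therefore correct to all orders in $1/\alpha$, but inexact at every large $\alpha$, although the replicon condition proposed for its validity holds. The predicted test error and overlap are accurate to within $\varepsilon^{3/2-o(1)}$.

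## 1 Introduction

Low-rank adaptation (LoRA) [1] fits a small update on top of a frozen model, so it inherits whatever that model failed to learn. Duranthon, Boncoraglio and Zdeborová [2] quantified this in a single-head attention layer. For a linear activation, they find that pre-training enters fine-tuning only as a Gaussian noise of variance $\Delta_{\rm eff}$. They predict the train loss, test error and overlap of the global minimizer by a replica-symmetric formula, subject to a replicon condition that they check numerically.

Recent theory suggests that this prediction should become an exact theorem, at least with enough data. Vilucchio et al. [3] prove the replica formula for non-convex generalized linear models under a replicon condition, when the proximal map is Lipschitz. Montanari and Saeed [4] obtain exact asymptotics above a finite sample ratio for a class of losses with bounded second derivative. Neither result covers LoRA. Its loss is quartic, and the Gaussian effective noise makes the curvature unbounded from below.

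In this work we show that the exact theorem is false for linear attention at large sample ratio, and we find the exponential rate at which it fails.

**Contributions.** In the setting of Section 2, for large $\alpha$:

1. We prove that every adapter has training objective at least $\varepsilon^{3+o(1)}$ above the prediction, although the replicon parameter of [2] tends to zero.
2. We construct an adapter within $\varepsilon^{3-o(1)}$ of the prediction, so the exponent is sharp.
3. We deduce a rigorous version of the learning curves of [2], with error at most $\varepsilon^{3/2-o(1)}$.

**Further related work.** Bouten [5] argued by the replica method that a gap in the distribution of pre-activations destabilizes replica symmetry. The authors of [3] also caution that the replicon condition alone does not suffice. Toninelli [6] proved that replica symmetry fails beyond the de Almeida–Thouless line of the Sherrington–Kirkpatrick model. Our subject is the size of the failure, for which we know no earlier matching bounds in empirical risk minimization. Variational descriptions of perceptron-type models beyond replica symmetry are developed in [7, 8, 9]; we do not use them.

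Our proofs use Bolthausen's sequential conditioning [10] and Gordon's inequality [11]. Gaussian comparison after conditioning appears in [12]. Using Gordon's inequality at an exponential scale to improve on the replica-symmetric bound is Stojnic's idea [13]. Our construction is related to the message-passing schemes of [3, 14].

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for matrix norms. $\mathrm{GOE}(\Delta)$ is the law of a symmetric $T\times T$ matrix with independent entries $\mathcal N(0,(1+\delta_{ab})\Delta)$, $a\le b$. "With high probability" (w.h.p.) refers to $D\to\infty$ at fixed $\alpha$. Our $N,\alpha,\lambda$ are the $N',\alpha',\lambda'$ of [2].

## 2 The fine-tuning model and its replica prediction

**Architecture and data:** let $S^*$ be the extensive-rank target, $\hat S$ the frozen pre-trained matrix, and $w^*\sim\mathcal N(0,I_D)$ the fine-tuning target. The sequences $X_\mu\in\mathbb R^{T\times D}$, $\mu\le N$, have independent standard Gaussian entries. The label noises $\xi_\mu\sim\mathrm{GOE}(\Delta_\xi/2)$ are independent, with $\Delta_\xi\ge0$. For symmetric $S$ put $\mathcal A_\mu(S)=D^{-1}(X_\mu SX_\mu^\top-(\operatorname{Tr}S)I_T)$. With the linear activation of [2], labels and predictions are
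$$y_\mu=T^{-1}\big(\mathcal A_\mu(S^*+w^*w^{*\top})+\xi_\mu\big)X_\mu,\qquad \hat y_\mu(w)=T^{-1}\mathcal A_\mu(\hat S+ww^\top)X_\mu .$$

**LoRA fine-tuning:** the normalized training objective is
$$\mathcal H_D(w)=\frac1D\Big(\sum_{\mu\le N}D^{-1}\|\hat y_\mu(w)-y_\mu\|_F^2+\lambda|w|^2\Big),\qquad\lambda>0 .$$
The test error $\mathcal E'(w)$ is the mean of $D^{-1}\|\hat y-y\|_F^2$ on a new sample. The overlap is $o_w=|w\cdot w^*|/(|w||w^*|)$.

**Asymptotic limit:** we take $N/D\to\alpha$ with $T\ge1$ fixed. The sequences and noises are independent of $(S^*,\hat S,w^*)$. We assume that $R=\hat S-S^*$ satisfies
$$\|R\|_{\rm op}=O(\sqrt D)\ \text{ w.h.p.},\qquad \Delta_\xi/2+D^{-2}\|R\|_F^2\to\Delta_{\rm eff}>0\ \text{ in probability}.\tag{1}$$
The limit is the effective noise of [2].

**Replica prediction:** let $\chi^*,\zeta\sim\mathcal N(0,I_T)$ and $h\sim\mathrm{GOE}(\Delta_{\rm eff})$ be independent. For $m,s\ge0$ and $v>0$ set
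$$q=m^2+s^2,\qquad\tilde\chi=m\chi^*+s\zeta,\qquad B=\chi^*\chi^{*\top}+(q-1)I_T-h,$$
$$\ell(\chi)=T^{-2}\|\chi\chi^\top-B\|_F^2,\qquad M=\min_{\chi\in\mathbb R^T}\Big\{\ell(\chi)+\frac{|\chi-\tilde\chi|^2}{2v}\Big\}.$$
The minimizer $\chi_0$ is the proximal point. Eliminating the conjugate variables from the free entropy $\phi$ of [2, Result 5] turns $-\alpha\phi$ into
$$\mathcal G(m,s,v)=\lambda q+\alpha\,\mathbb EM-\frac{s^2}{2v}.$$
We read the extremization as the usual saddle point, and set
$$\mathcal G(m,s)=\sup_{v>0}\mathcal G(m,s,v),\qquad\mathcal G_*=\min_{m,s\ge0}\mathcal G(m,s).$$
The prediction is that $\min\mathcal H_D\to\mathcal G_*$ whenever, at the saddle point,
$$\Lambda:=\alpha\,\mathbb E\big\|I_T-(I_T+v\nabla^2\ell(\chi_0))^{-1}\big\|_F^2<1.\tag{2}$$

**Comments and limitations:** we center by the population mean, as the derivation in [2] does. The operator-norm bound in (1) is also used there. It holds, for example, without pre-training and with perfect pre-training. For other checkpoints it is an assumption. We do not treat softmax or reused sequences.

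## 3 Sharp characterization of the error

Fix $T$, $\lambda$ and $\Delta_{\rm eff}$, and put
$$\varepsilon=\exp\Big(-\frac{T^2(T+1)^2\alpha^2}{4\Delta_{\rm eff}}\Big).$$
The three results below are proved in the appendices. The first shows that the prediction is well defined and passes the test (2).

**Result 1 (Saddle point and replicon).** *For large $\alpha$, $\mathcal G(m,s)$ has a unique minimizer $(m_*,s_*)$. There the supremum over $v$ is attained at a unique point, and $\Lambda=O(1/\alpha)$.*

**Result 2 (Cubic law).** *Assume (1). For every $\eta>0$ there is $\alpha_0$ such that, for each $\alpha\ge\alpha_0$, w.h.p.*
$$\varepsilon^{3+\eta}\ \le\ \min_{w\in\mathbb R^D}\mathcal H_D(w)-\mathcal G_*\ \le\ \varepsilon^{3-\eta}.$$

**Result 3 (Learning curves).** *Assume (1), and let $q_*=m_*^2+s_*^2$. For every $\eta>0$ and all large $\alpha$, w.h.p. every global minimizer $\hat w$ of $\mathcal H_D$ satisfies*
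$$\Big|\mathcal E'(\hat w)-\frac{T+1}{T}\big(\Delta_{\rm eff}+q_*^2-2m_*^2+1\big)\Big|+\Big|o_{\hat w}-\frac{m_*}{\sqrt{q_*}}\Big|\le\varepsilon^{3/2-\eta}.$$

## 4 Mechanism and consequences

### 4.1 Origin of the cube

The following picture is heuristic and serves as a guide to the proofs. On rare sequences, the noise $h$ has an eigenvalue beyond $-T(T+1)\alpha$. The proximal problem then has two wells, and $\chi_0$ jumps when $\tilde\chi$ crosses a hyperplane. The fraction of samples within distance $r$ of a jump is about $\varepsilon r$.

Moving the adapter by $r$ flips these samples, which in turn moves the adapter by about $\sqrt{\varepsilon r}$. This feedback contracts for $r\gg\varepsilon$ and expands for $r\ll\varepsilon$. A fraction $\varepsilon^2$ of the samples is thus left undecided. Each has energy of order $\varepsilon$ at stake, which gives $\varepsilon^3$. Condition (2) involves only the derivative of $\chi_0$ away from the jump, so it misses this effect.

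### 4.2 How far the theory can be improved

The value $\mathcal G_*$ is the predicted train loss plus the predicted regularization term. By Result 2, no vector $w$ matches both predictions at large $\alpha$, whatever algorithm produces it. Requiring $\Lambda$ to lie below any smaller positive constant would not repair the criterion, by Result 1.

On the other hand, the error is smaller than every power of $1/\alpha$. Its logarithm is asymptotically proportional to $1/\Delta_{\rm eff}$, so halving the effective noise roughly squares it. The parameter that governs the performance of LoRA in [2] also governs the accuracy of the theory.

## 5 Conclusions

For linear attention on fresh sequences, under (1) and at large sample ratio, the replica-symmetric formula misses the optimal LoRA objective by $\varepsilon^{3+o(1)}$. For the test error and overlap we prove only an upper bound on the discrepancy. Their exact rate, and the corresponding exponent for softmax, are left open.

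## Appendix A. Reduction to independent Gaussian noise

From now on $\Delta=\Delta_{\rm eff}$, $d=D-1$ and $c_T=(T+1)/T$. Write $w=\sqrt D\,(mw^*/|w^*|+su)$, where $u\in\mathbb R^d$ is a unit vector orthogonal to $w^*$. Since $\mathcal H_D$ is even, we take $m,s\ge0$.

An *array* is an element of $(\mathbb R^T)^N$. In the *effective model*, the $Y_\mu=(\chi^*_\mu,h_\mu)$ are independent copies of $Y=(\chi^*,h)$, and $G$ is an independent $NT\times d$ standard Gaussian matrix. Its objective is $L_q(m\chi^*+sGu)$, where
$$L_q(\chi)=\lambda q+\frac1{dT^2}\sum_\mu\|\chi_\mu\chi_\mu^\top-B_\mu\|_F^2 .$$

**Lemma 1.** *The two models can be coupled so that, for every fixed $E$, their objectives differ by $o(1)$ in probability, uniformly over the $w$ at which either is at most $E$.*

*Proof.* Condition on $R$ and $w^*$, and work in an eigenbasis of $R$. Split the ordered eigenvalues into $n=\lceil\log D\rceil$ consecutive blocks of almost equal size. Replace each eigenvalue by its block average to obtain $\bar R$. Then
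$$\|R-\bar R\|_F^2\le\lceil D/n\rceil(2\|R\|_{\rm op})^2=o(D^2).$$

Let $X_{\mu j}$ be the $j$th column block of $X_\mu$, let $\Sigma_{\mu j}=X_{\mu j}X_{\mu j}^\top$, and let $\Sigma'_{\mu j}$ be independent copies. Set
$$X'_{\mu j}=(\Sigma'_{\mu j})^{1/2}\Sigma_{\mu j}^{-1/2}X_{\mu j}.$$
The two polar factors of a Gaussian matrix are independent. Hence $X'$ is standard Gaussian and independent of all $\Sigma_{\mu j}$. W.h.p. all the prefactors are within $O(\log D/\sqrt D)$ of $I_T$. The stacked matrices therefore satisfy $\|X-X'\|_{\rm op}=O(\log^2D)$.

The matrix $\mathcal A_\mu(\bar R)-\xi_\mu$ is a function of the $\Sigma_{\mu j}$ and $\xi_\mu$. By (1) and Lyapunov's central limit theorem, it converges to $\mathrm{GOE}(\Delta)$ in law and in second moment. We can thus couple it, sample by sample, with independent $h_\mu\sim\mathrm{GOE}(\Delta)$ that are independent of $X'$ and satisfy $\mathbb E\|\mathcal A_\mu(R)-\xi_\mu-h_\mu\|_F^2\to0$. Build the effective model from $X'$ and $h$.

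We have $X_\mu X_\mu^\top/D\to I_T$ uniformly in $\mu$, so the final factor $X_\mu$ changes the loss by a factor $1+o(1)$. Also $|w^*|^2/D\to1$. Where either objective is at most $E$, both $q$ and the empirical fourth moment of the corresponding pre-activations are bounded. The empirical fourth moments of $(X_\mu-X'_\mu)w/\sqrt D$ and $(X_\mu-X'_\mu)w^*/\sqrt D$ are $O(\log^8D/D)$. By Cauchy–Schwarz, the residual matrices of the two models differ by $o(1)$ in empirical mean square. ∎

We work in the effective model below. For bounded $q$, a second-moment computation and $w^\top Rw/D^2=O(D^{-1/2})$ give, uniformly,
$$\mathcal E'(w)=c_T(\Delta+q^2-2m^2+1)+o(1).\tag{3}$$

## Appendix B. The single-sample problem

In this appendix, limits are taken as $\alpha\to\infty$, and $C$ denotes constants independent of $\alpha$. We write $f\lesssim g$ for $f\le e^{o(\alpha^2)}g$. For $\mathbb R^T$-valued random variables let $\langle f,g\rangle=\alpha\,\mathbb E f\cdot g$, with norm $\|\cdot\|$.

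Let $\Gamma=1+|\chi^*|+\|h\|_F+|\zeta|$. A fixed polynomial in $\alpha$ and $\Gamma$ is $\lesssim1$ on $\{\Gamma\le\alpha^2\}$. Its expectation on the complement is at most $e^{-\alpha^4/C}$, which is below every power of $\varepsilon$. We call this *truncation*. It remains valid if a bounded number of norms of Gaussian vectors with bounded variance are added to $\Gamma$.

Put $b=T^2/(4v)$, so that $T^2M=\min J$ with
$$J(\chi)=\|\chi\chi^\top-B\|_F^2+2b|\chi-\tilde\chi|^2 .$$

### B.1 Location of the saddle point

Let $\mathcal W=\{(m,s):\mathcal G(m,s)\le\mathcal G_*+1/\alpha\}$.

**Lemma 2.** *For large $\alpha$ and $(m,s)\in\mathcal W$, the supremum over $v$ is attained at a unique point. Uniformly on $\mathcal W$,*
$$m\to1,\qquad b\sim T(T+1)\alpha,\qquad bs^2\to\Delta .$$
*The minimizer $(m_*,s_*)$ is unique, and on $\mathcal W$*
$$\mathcal G(m,s)-\mathcal G_*\ge C^{-1}|(m,s)-(m_*,s_*)|^2.\tag{4}$$

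*Proof.* Let $K=\tilde\chi\tilde\chi^\top-B$ and $\rho=(q-1)^2+2s^2$. Then $\mathbb E\|K\|_F^2=T(T+1)(\Delta+\rho)$, and
$$J(\tilde\chi+x)=\|K\|_F^2+4x^\top K\tilde\chi+2x^\top(bI+K)x+\|\tilde\chi x^\top+x\tilde\chi^\top+xx^\top\|_F^2 .$$
For an upper bound on $\min J$, take $x=-K\tilde\chi/b$. For a lower bound, drop the last term if $\|K\|_F\le b/2$, and otherwise use $J\ge0\ge\|K\|_F^2-4\|K\|_F^4/b^2$. For $b\ge1+q$ this gives
$$\mathcal G(m,s,v)=\lambda q+\alpha c_T(\Delta+\rho)-\frac{2\alpha\,\mathbb E|K\tilde\chi|^2}{T^2b}-\frac{2bs^2}{T^2}+O\Big(\frac{\alpha(1+q)^4}{b^2}\Big).\tag{5}$$

We have $\mathcal G_*\le\mathcal G(1,0)\le\lambda+\alpha c_T\Delta$. Taking $b=(1+q)\sqrt\alpha$ in (5), and using $(1+q)^2\le8+2\rho$, shows that $\rho=O(\alpha^{-1/2})$ on $\mathcal W$. Taking $b=T(T+1)\alpha/2$ improves this to $\rho=O(1/\alpha)$.

Rescale by $\bar q=\sqrt\alpha(q-1)$, $\bar s=\sqrt\alpha\,s$ and $\bar b=b/(T(T+1)\alpha)$. Put $\bar s_0^2=\Delta/(T(T+1))$. Locally uniformly in these variables, with $\bar b>0$, (5) becomes
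$$\mathcal G(m,s,v)-\lambda-\alpha c_T\Delta=c_T\bar q^2+2c_T\big(\bar s^2-\bar s_0^2/\bar b-\bar b\bar s^2\big)+O(\alpha^{-1/2}).\tag{6}$$
The left side is concave in $\bar b$. The supremum of the limit over $\bar b$ is $c_T\bar q^2+2c_T((\bar s-\bar s_0)^2-\bar s_0^2)$, attained at $\bar b=\bar s_0/\bar s$ when $\bar s>0$. Hence $(\bar q,\bar s)\to(0,\bar s_0)$ on $\mathcal W$, and the maximizers $\bar b$ exist and tend to $1$.

The convergence in (6) also holds in $C^2$ near $(0,\bar s_0,1)$. By scaling, $M/\bar b^2$ is a function of $(\tilde\chi/\sqrt{\bar b},B/\bar b)$ that does not otherwise depend on $(\bar q,\bar s,\bar b)$. It has bounded second moment. Differentiate the joint density of $(\chi^*/\sqrt{\bar b},\tilde\chi/\sqrt{\bar b},B/\bar b)$ in the three parameters. Since the derivatives of $m$ are $O(s)$, each derivative of the log-density is at most $C\Gamma^2$. The remainder in (6) therefore has $C^7$ norm $O(\alpha)$.

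The interpolation inequality $\|f\|_{C^2}\le C\|f\|_{C^0}^{5/7}\|f\|_{C^7}^{2/7}$ shows that its $C^2$ norm tends to zero. Thus the maximizer $\bar b$ is unique, and the Hessian of $\mathcal G(m,s)$ in $(\bar q,\bar s)$ tends to $\operatorname{diag}(2c_T,4c_T)$. This gives uniqueness and (4). ∎

For the rest of this appendix, $(m,s)\in\mathcal W$ and $v$ is the maximizer. All estimates are uniform on $\mathcal W$.

### B.2 The proximal map and the replicon

Let $\beta_1>\dots>\beta_T$ be the eigenvalues of $B$, and let $e$ be a unit eigenvector for $\beta_1$. Almost surely $e\cdot\tilde\chi\ne0$. As in trust-region problems, the equation
$$|b((b+t)I-B)^{-1}\tilde\chi|^2=t$$
then has a root $t>(\beta_1-b)_+$, by continuity. This gives a point $\chi_0$ with
$$A\chi_0=b\tilde\chi,\qquad A:=(b+|\chi_0|^2)I-B\succ0 .$$
Expanding $J$ gives
$$J(\chi)-J(\chi_0)=2(\chi-\chi_0)^\top A(\chi-\chi_0)+(|\chi|^2-|\chi_0|^2)^2,\tag{7}$$
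so $\chi_0$ is the unique proximal point. The least eigenvalue $a=b+|\chi_0|^2-\beta_1$ of $A$ satisfies
$$a\,(e\cdot\chi_0)=b\,(e\cdot\tilde\chi).\tag{8}$$
Off the hyperplane $e\cdot\tilde\chi=0$, the map $\tilde\chi\mapsto\chi_0$ is smooth. Its Jacobian is $bH^{-1}$, where $H=A+2\chi_0\chi_0^\top$.

Define
$$F=F(Y,\zeta)=(\chi_0-\tilde\chi)/s,\qquad\tau=s^2/v\to4\Delta/T^2 .$$
From $J(\chi_0)\le J(\tilde\chi)$ we get $|\chi_0|\le C\Gamma$ and $|F|\le C\sqrt\alpha\,\Gamma$. The function $M$ is locally Lipschitz. The envelope theorem and stationarity in $v$ give
$$\nabla_\zeta M=-\tau F\ \text{ a.e.},\qquad\|F\|=1 .$$
Moreover $\Lambda=\alpha\,\mathbb E\|bH^{-1}-I\|_F^2=\alpha\,\mathbb E\|\nabla_\zeta F\|_F^2$, where the derivative is taken pointwise.

**Lemma 3.** $\Lambda=O(1/\alpha)$.

*Proof.* If $\|B\|_{\rm op}\le b/2$, then $H\succeq(b/2)I$ and $\|bH^{-1}-I\|_F\le C\Gamma^2/b$. This event contributes $O(1/\alpha)$.

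Its complement is covered by shells $n\le\Gamma<n+1$ with $n\ge\sqrt b/C$. On such a shell, the density of $(\chi^*,B,\tilde\chi)$ is at most $n^Ce^{-n^2/C}$, and all variables are polynomially bounded in $n$. Change variables from $\tilde\chi$ to $\chi_0$, with Jacobian $\det(H/b)$. Cramer's rule gives $\|H^{-1}\|_F^2\det H\le n^C/\det H$. Also
$$\det H=(1+2\chi_0^\top A^{-1}\chi_0)\det A\ge\big(a+2(e\cdot\chi_0)^2\big)\prod_{j\ge2}(\beta_1-\beta_j).$$
In eigenvalue coordinates for $B$, the Vandermonde Jacobian cancels the last product. Replace the variable $\beta_1$ by $a>0$. The remaining singularity $1/(a+2x^2)$, with $x=e\cdot\chi_0$, is locally integrable in $(a,x)$. Each shell therefore contributes at most $n^Ce^{-n^2/C}$, and the sum is $O(e^{-b/C})$. ∎

Lemmas 2 and 3 prove Result 1.

### B.3 Samples near a jump

Let $\Omega=\{\beta_1\ge b-1\}$, an event determined by $Y$. Outside $\Omega$, $J$ is strongly convex and $\chi_0$ is smooth in $\tilde\chi$.

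**Lemma 4.** *Uniformly for $0<t\le1$, $\ \mathbb P(\Omega,\ |e\cdot\tilde\chi|\le t)\lesssim\varepsilon t$.*

*Proof.* Put $g=e\cdot\chi^*$ and fix $\theta\in(0,1)$. Given $Y$, the variable $e\cdot\tilde\chi$ is $\mathcal N(mg,s^2)$. By Lemma 2, its density on $[-1,1]$ is at most
$$e^{O(\alpha)}\exp\big(-(1-\theta)\,2bg^2/4\Delta\big).$$
On $\Omega$ we have $b-1\le e^\top Be\le g^2+1+\|h\|_F$, so $2bg^2\ge b^2-4b-\|h\|_F^2$. The density of $h$ is proportional to $e^{-\|h\|_F^2/4\Delta}$, so $\mathbb Ee^{(1-\theta)\|h\|_F^2/4\Delta}$ is finite. The probability is therefore at most $t\,e^{O(\alpha)-(1-\theta)b^2/4\Delta}$. Since $\theta$ is arbitrary, the claim follows. ∎

Write $\zeta=Z_1$ for a standard Brownian motion $Z$ in $\mathbb R^T$. Let $\mathcal F_t$ be generated by $Y$ and by $Z$ up to time $t$. Define
$$\omega_p(x)=\|p-\mathbb E[p\mid\mathcal F_{1-x}]\|^2,\qquad\omega=\omega_F .$$
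If $\zeta,\zeta'$ are jointly Gaussian with correlation $1-x\in[0,1]$, then
$$\langle F(Y,\zeta),F(Y,\zeta')\rangle=1-\omega(x).\tag{9}$$
By the Hermite expansion, this is a power series in $1-x$ with nonnegative coefficients. Hence $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. It is strictly increasing unless it vanishes identically.

Fix $\eta\in(0,1/100)$ and set $x_-=\varepsilon^{2+\eta}$, $x_+=\varepsilon^{2-\eta}$.

**Lemma 5.** *For large $\alpha$, $\omega(x_-)\ge4x_-$ and $\omega(x_+)\le x_+/2$. Moreover, there is an $\mathcal F_1$-measurable $p$ with all moments finite such that*
$$\|p\|=1,\qquad\omega_p(x)\le x/2\ \text{ on }[0,1],\qquad\mathbb E\big[J(\tilde\chi+sp)-J(\chi_0)\big]\lesssim\varepsilon^{3-\eta}.$$

*Proof.* **Lower bound on $\omega$.** Fix a unit vector $e_1$. The event
$$|\chi^*|\le1,\qquad\|h+(b+6)e_1e_1^\top\|_F\le1$$
has probability $\gtrsim\varepsilon$. On it, $\beta_1\ge b+3$ and $\beta_j\le3$ for $j\ge2$. Hence $|\chi_0|^2>3$, and $A\succeq bI$ on $e^\perp$. If $|\tilde\chi|\le1$, the component of $\chi_0$ orthogonal to $e$ has length at most $1$. So $|e\cdot\chi_0|>1$, and by (8) its sign is that of $e\cdot\tilde\chi$.

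Take two copies of $\tilde\chi$ that are conditionally independent given $\mathcal F_{1-x_-}$. Given such a $Y$, their common part has density at least $e^{-O(\alpha)}$ on the unit ball. Require it to lie in the ball of radius $1/2$, within $s\sqrt{x_-}$ of $e^\perp$. With probability bounded below, the two copies then lie in the unit ball on opposite sides of $e^\perp$. By (9), $\omega(x_-)\gtrsim\varepsilon\sqrt{x_-}=\varepsilon^{-\eta/2}x_-$, which proves the first claim.

**Choosing the well early.** Let $\sigma$ be the sign of $e\cdot(m\chi^*+sZ_{1-x_+})$. On $\Omega$, define $\check\chi$ by replacing the $e$-coordinate of $\chi_0$ with $\sigma|e\cdot\chi_0|$. Outside $\Omega$, set $\check\chi=\chi_0$. Put $\check F=(\check\chi-\tilde\chi)/s$.

The two points differ only on $\mathcal C=\Omega\cap\{\sigma\,e\cdot\tilde\chi<0\}$. On this event $|e\cdot\tilde\chi|\le s|Z_1-Z_{1-x_+}|$, and
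$$J(\check\chi)-J(\chi_0)=8b\,(e\cdot\chi_0)(e\cdot\tilde\chi).$$
Lemma 4 and truncation give
$$\mathbb P(\mathcal C)+\|\check F-F\|^2+\big|\|\check F\|^2-1\big|\lesssim\varepsilon\sqrt{x_+}=\varepsilon^{\eta/2}x_+,\tag{10}$$
$$\mathbb E[J(\check\chi)-J(\chi_0)]\lesssim\varepsilon x_+=\varepsilon^{3-\eta}.\tag{11}$$

Fix $Y\in\Omega$ and $\sigma$. The map $\tilde\chi\mapsto\check\chi$ is invariant under reflection in $e^\perp$. By Lemma 3, for almost every $Y$ it is in the Sobolev space $H^1$ on bounded parts of each half-space. Being an even extension, it is locally in $H^1$ on all of $\mathbb R^T$. Its Jacobian is $bH^{-1}$, multiplied on $\mathcal C$ by the reflection. Therefore
$$\alpha\,\mathbb E\|\nabla_\zeta\check F\|_F^2\le2\Lambda+8\alpha\,\mathbb P(\mathcal C)=o(1).$$

For $x\le x_+$, the sign $\sigma$ is $\mathcal F_{1-x}$-measurable. The Gaussian Poincaré inequality thus gives $\omega_{\check F}(x)\le o(1)\,x$ in this range. By (10),
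$$|\sqrt{\omega_{\check F}}-\sqrt\omega|\le\|\check F-F\|=o(\sqrt{x_+}),$$
so $\omega(x_+)=o(x_+)$. Concavity extends this to $\omega(x)\le o(1)\,x$ for $x\ge x_+$. The same comparison then gives $\omega_{\check F}(x)\le o(1)\,x$ on all of $[0,1]$.

**Normalization.** Take $p=\check F/\|\check F\|$. After truncation, $|p-\check F|\lesssim x_+$. Since $\nabla J(\check\chi)=0$ outside $\mathcal C$, Taylor's formula gives
$$\mathbb E|J(\tilde\chi+sp)-J(\check\chi)|\lesssim x_+\mathbb P(\mathcal C)+x_+^2\lesssim\varepsilon^{4-2\eta}.$$
Together with (11), this proves the lemma. ∎

## Appendix C. Construction of a near-optimal adapter

Now fix a large $\alpha$ and let $d\to\infty$. For arrays put $\langle f,g\rangle=d^{-1}\sum_\mu f_\mu\cdot g_\mu$, with norm $\|\cdot\|$. We identify a function of the single-sample variables with the array of its values on the $N$ samples. By the law of large numbers, array inner products converge to those of Appendix B.

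### C.1 Sequential conditioning

Let $\zeta_1,\dots,\zeta_k$ be independent standard Gaussian vectors in $\mathbb R^T$. Let $P_1,\dots,P_k$ be orthonormal, with all moments finite. Assume that $P_j$ depends only on $Y$, on $\zeta_1,\dots,\zeta_{j-1}$, and on independent auxiliary randomness. Write $\Pi_j$ for the projection on the span of $P_1,\dots,P_j$, and $\Pi=\Pi_k$.

**Lemma 6.** *The arrays $\zeta_j$ can be realized jointly with $G$ and with orthonormal $u_1,\dots,u_k\in\mathbb R^d$ so that:*

1. *$Gu_j-\zeta_j-P_j$ is a combination of $P_1,\dots,P_j$ whose coefficients tend to zero in probability;*
2. *on the orthogonal complement of the $u_j$, $G=\Pi^\perp\tilde G$, where $\tilde G$ is standard Gaussian given all these arrays and vectors.*

*Proof.* Suppose the second property holds after $j-1$ steps. Let $\hat P$ be the Euclidean unit vector along $\Pi_{j-1}^\perp P_j$, which is nonzero w.h.p. Put $g=\tilde G^\top\hat P$ and $u_j=g/|g|$.

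With a fresh Gaussian vector $g'$, the matrix $\tilde G'=(I-\hat P\hat P^\top)\tilde G+\hat Pg'^\top$ is standard Gaussian given $g$ and the past. Set $\zeta_j=\tilde G'u_j$. Then
$$Gu_j=|g|\hat P+\Pi_j^\perp\zeta_j .$$
On the complement of $u_1,\dots,u_j$ we have $G=\Pi_j^\perp\tilde G'$, and there $\tilde G'$ is independent of $\zeta_j$. The first property follows from $|g|^2/d\to1$ and the law of large numbers. ∎

We use the following choice of $P_j$. Given $p$ with $\|p\|=1$, set $p_0=0$, $t_0=0$, and recursively
$$p_j=\mathbb E[p\mid\mathcal F_{t_{j-1}}],\qquad t_j=\|p_j\|^2=1-\omega_p(1-t_{j-1}).$$
As long as $t_j$ increases, define
$$c_j^*=\sqrt{t_j-t_{j-1}},\qquad P_j=\frac{p_j-p_{j-1}}{c_j^*},\qquad\zeta_j=\frac{Z_{t_j}-Z_{t_{j-1}}}{c_j^*}.\tag{12}$$
Martingale increments are orthogonal, so the $P_j$ are orthonormal. The Brownian bridges between the times $t_j$ serve as the auxiliary randomness.

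### C.2 Proof of the upper bound in Result 2

Take $(m,s)=(m_*,s_*)$ and the $p$ of Lemma 5. Then $1-t_j\le(1-t_{j-1})/2$; we stop if $t_j$ reaches $1$. The vector $u=t_k^{-1/2}\sum_{j\le k}c_j^*u_j$ has unit length. By Lemma 6,
$$Gu=t_k^{-1/2}(Z_{t_k}+p_k)$$
up to an array with vanishing empirical fourth moment. As $k$ grows, the right side tends to $\zeta+p$ in $L^4$, by martingale convergence. The minimum of the objective is therefore w.h.p. below any number larger than
$$\lambda q+\alpha\,\mathbb E\ell(\tilde\chi+sp)=\mathcal G_*+\alpha T^{-2}\,\mathbb E[J(\tilde\chi+sp)-J(\chi_0)].$$
The equality uses $\|p\|=1$. By Lemmas 5 and 1, w.h.p.
$$\min\mathcal H_D\le\mathcal G_*+\varepsilon^{3-2\eta}.\tag{13}$$

## Appendix D. The lower bound

### D.1 Gordon's inequality

Let $\mathsf G$ be a standard Gaussian map from $\mathbb R^n$ to a Euclidean space $V$, and let $\mathcal K\subset V$ be closed. Let $g\in\mathbb R^n$, $\zeta\in V$ and $g_0\in\mathbb R$ be independent standard Gaussians.

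Gordon's theorem [11] compares the processes $y^\top(\mathsf Gu-x)+g_0$ and $g^\top u+y^\top(\zeta-x)$. After maximizing over unit $y$ and minimizing over unit $u$ and $x\in\mathcal K$, the first stochastically dominates the second. Consequently, for every real $t$,
$$\mathbb P(\mathsf Gu\in\mathcal K\text{ for some unit }u)\ \mathbb P(g_0\le t)\le\mathbb P\big(\operatorname{dist}(\zeta,\mathcal K)\le|g|+t\big),\tag{14}$$
where the distance is Euclidean.

Call a level $E$ *excluded at $(m,s)$* if, for some $\varrho>0$, w.h.p. every array within $\|\cdot\|$-distance $\varrho$ of $\{m\chi^*+sGu:|u|=1\}$ has $L_q>E$. Below, $o_d(1)$ denotes a quantity that vanishes as $d\to\infty$ and then $\varrho\to0$, at fixed $\alpha$.

**Lemma 7.** *Every $E<\mathcal G(m,s)$ is excluded at $(m,s)$. If $E$ is excluded at every point of a compact set and $E'<E$, then w.h.p. the objective exceeds $E'$ on that whole set.*

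*Proof.* Apply (14) with $t=0$ to the set of $x$ for which $m\chi^*+sx$ is within $\varrho$ of $\{L_q\le E\}$. On the right-hand event there is an array $\chi$ with $L_q(\chi)\le E$ and $\|\chi-\tilde\chi\|\le s+o_d(1)$. For each fixed $v$, the definition of $M$ gives $L_q(\chi)\ge\mathcal G(m,s,v)-o_d(1)$. For suitable $v$ and $\varrho$, this event therefore has vanishing probability.

For the second claim, $\|\chi^*\|$ and $\sup_{|u|=1}\|Gu\|$ are bounded w.h.p. Also $\sqrt{L_q(\chi)-\lambda q}$ is Lipschitz in $q$, uniformly in $\chi$. So the bound $E'$ holds in a neighborhood of each point, and we take a finite subcover. ∎

### D.2 The additional cost

**Lemma 8.** *Let $\gamma=\varepsilon^{3+26\eta}$. For large $\alpha$, the level $\mathcal G(m,s)+\gamma$ is excluded at every $(m,s)\in\mathcal W$.*

*Proof.* Set
$$\nu=x_-/x_+=\varepsilon^{2\eta},\qquad\iota=\nu x_-/8,\qquad\delta=\varepsilon^{1+6\eta},\qquad k=\lceil1/\delta\rceil+1 .$$
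By Lemma 5 and concavity, $\omega$ has a unique positive fixed point $x_*$, and $4x_-\le x_*\le x_+$. Concavity also gives $|\omega(x)-x|\ge\nu|x-x_*|$ on $[x_-,1]$. Since $\nu\iota/\sqrt{x_+}\gg\delta$,
$$\sqrt{\omega(x_*-\iota)}\ge\sqrt{x_*-\iota}+\delta,\qquad\sqrt{\omega(x)}\le\sqrt x-2\delta\quad\text{for }x\ge x_*+\iota/2.\tag{15}$$

Apply (12) with $p=F$, and write $F_j$ for $p_j$. The numbers $z_j=1-t_j$ satisfy $z_j=\omega(z_{j-1})$, so they decrease strictly and stay above $x_*$. Decompose a unit vector as $u=\sum_{j\le k}c_ju_j+ru_\perp$, where $|c|^2+r^2=1$ and $r\ge0$. Lemma 6 gives
$$Gu=\sum_jc_j(\zeta_j+P_j)+r\,\Pi^\perp\tilde Gu_\perp+o_d(1).$$

Fix $(c,r)$ and condition on the arrays and vectors of Lemma 6. Let $\mathcal K$ be the set of $x$ in the range of $\Pi^\perp$ for which
$$m\chi^*+s\Big(\sum_jc_j(\zeta_j+P_j)+rx\Big)$$
is within $\varrho$ of $\{L_q\le\mathcal G(m,s)+\gamma\}$. By compactness in $(c,r)$, it suffices to show that, for small $\varrho$, w.h.p. no unit $u_\perp$ has $\Pi^\perp\tilde Gu_\perp\in\mathcal K$.

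We apply (14) with the Gaussian vector $\Pi^\perp\zeta_\perp$, where $\zeta_\perp$ is a fresh standard Gaussian array. Put
$$\zeta^c=\sum_jc_j\zeta_j+r\zeta_\perp,\qquad F^c=F(Y,\zeta^c).$$
From now on $\tilde\chi$, $J$, $\chi_0$ and $M$ are evaluated at $\zeta^c$. Suppose that $x\in\mathcal K$ and $\|\Pi\zeta_\perp\|=o_d(1)$. Then the sublevel set contains an array $\chi=\tilde\chi+sp$ with
$$p=\sum_jc_jP_j+r(x-\Pi^\perp\zeta_\perp)+o_d(1).\tag{16}$$
Since $\mathcal G(m,s)=\lambda q+\alpha\mathbb EM-\tau/2$, membership in the sublevel set reads
$$\Big(\frac1d\sum_\mu M_\mu-\alpha\mathbb EM\Big)+\frac1{dT^2}\sum_\mu\big[J_\mu(\chi_\mu)-J_\mu(\chi_{0,\mu})\big]+\frac\tau2\big(1-\|p\|^2\big)\le\gamma.\tag{17}$$

Define the $1$-Lipschitz map
$$\Phi(f)=\big(\langle f,P_1\rangle,\dots,\langle f,P_k\rangle,\|\Pi^\perp f\|\big).$$
Call $(c,r)$ *consistent* if $|\Phi(F^c)-(c,r)|\le\delta$, computed with the single-sample inner product.

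**Step 1: inconsistent coefficients.** Take $t=0$ in (14). On its right-hand event, (16) holds with $\|x-\Pi^\perp\zeta_\perp\|\le1+o_d(1)$. Hence $\|p\|\le1+o_d(1)$. The first term of (17) vanishes by the law of large numbers, so each of the other two is at most $\gamma+o_d(1)$. The bound on the third term gives
$$|\Phi(p)-(c,r)|\le\sqrt{2\gamma/\tau}+o_d(1).$$

For $0<a_0\le1$, identity (7) implies
$$|\chi-\chi_0|^2\le\frac{J(\chi)-J(\chi_0)}{a_0}+(4|\chi_0|^2+1)\,\mathbf 1\{a<a_0\}.$$
When $a\ge a_0$, this follows from the first term of (7). Otherwise it follows from $|\chi-\chi_0|^2\le4|\chi_0|^2+1+(|\chi|^2-|\chi_0|^2)^2$.

By (8), the event $a<a_0$ implies both $\Omega$ and $|e\cdot\tilde\chi|\le a_0|\chi_0|/b$. Take $a_0=\varepsilon^{1+13\eta}$. By Lemma 4 and truncation, up to $o_d(1)$,
$$\|p-F^c\|^2\lesssim\gamma/a_0+\varepsilon a_0=2\varepsilon^{2+13\eta}.$$
Both $\|p-F^c\|$ and $\sqrt{2\gamma/\tau}$ are thus much smaller than $\delta$, which forces consistency. For inconsistent $(c,r)$, the right side of (14) therefore tends to zero.

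**Step 2: consistency determines $r$.** Let $(c,r)$ be consistent. We claim that
$$|r^2-x_*|\le\iota,\qquad\|F^c-F_k\|^2\le x_*+\iota.\tag{18}$$

Let $r_j^2=1-\sum_{i\le j}c_i^2$. The variables $P_1,\dots,P_j$ are determined by $Y,\zeta_1,\dots,\zeta_{j-1}$. Given these, $\zeta^c$ has variance $r_{j-1}^2$. Consistency therefore gives
$$r_j\ge\|\Pi_j^\perp F^c\|-\delta\ge\sqrt{\omega(r_{j-1}^2)}-\delta .$$
Since $r_0=1$, induction with (15) yields $r^2=r_k^2\ge x_*-\iota$.

For the other bounds, let $y_j=1-\sum_{i\le j}c_ic_i^*\ge0$, so that $y_0=1$. Note that $\Phi(F_j)=(c_1^*,\dots,c_j^*,0,\dots,0)$. If $y_{j-1}\le1$, then direct expansion and (9) give
$$|(c,r)-\Phi(F_j)|^2=2y_j-z_j,$$
$$|\Phi(F^c)-\Phi(F_j)|^2=\|F^c-F_j\|^2=2\omega(y_{j-1})-z_j .$$
These two distances differ by at most $\delta$. Squaring, and then using (15), we obtain
$$\sqrt{y_j}\le\sqrt{\omega(y_{j-1})}+\delta\le\sqrt{\max(y_{j-1},\,x_*+\iota/2)}-\delta .$$
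Thus all $y_j\le1$, and $y_{k-1},y_k\le x_*+\iota/2$. Since $z_k\ge x_*$, both squared distances are at most $x_*+\iota$ at $j=k$. The first is at least $r^2$, which proves (18).

**Step 3: a variance deficit.** Let $\mathbb E_\perp$ average over $\zeta_\perp$ only, and define the conditionally centered variable
$$U=\tau^{-1}(M-\mathbb E_\perp M)+rF_k\cdot\zeta_\perp .$$
Its gradient in $\zeta_\perp$ is $r(F_k-F^c)$. Recall the Gaussian identity
$$\operatorname{Var}f=\int_0^1\mathbb E\,\nabla f(\zeta)\cdot\nabla f(\zeta^{(t)})\,dt,$$
where $\zeta^{(t)}$ has correlation $t$ with $\zeta$. Together with (9), it gives
$$\alpha\,\mathbb EU^2=r^2\|F^c-F_k\|^2-\int_0^{r^2}\omega(x)\,dx .$$

We have $\omega(x)\ge4x$ on $[0,x_-]$, and $\omega(x)\ge\min(x,x_*)$ everywhere. By (18), the integral is at least $r^4/2+\tfrac32x_-^2-\iota^2/2\ge r^4/2+x_-^2$. Using (18) again, and $r^2\le2x_+$,
$$\alpha\,\mathbb EU^2\le\frac{r^4}2+2\iota r^2-x_-^2\le r^4\Big(\frac12-\frac{\nu^2}8\Big).$$

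Enlarge $\Gamma$ by $|\zeta_\perp|$, $|\sum_jc_j\zeta_j|$ and $|Z_{t_{k-1}}|$. The linear growth bound on $F$ gives $|U|\le Cr\sqrt\alpha\,\Gamma^2$. Set $\theta=r\varepsilon^{5\eta}$. Then
$$\theta|U|/r^2\le C\sqrt\alpha\,\varepsilon^{5\eta}\Gamma^2,$$
which is $o(\nu^2)$ on $\{\Gamma\le\alpha^2\}$ as $\alpha\to\infty$. The coefficient of $\Gamma^2$ tends to zero, so truncation also applies to the exponential of this variable. From $e^{-x}\le1-x+x^2e^{|x|}/2$ we get
$$\alpha\big(\mathbb Ee^{-\theta U/r^2}-1\big)\le\theta^2\Big(\frac14-\frac{\nu^2}{16}+o(\nu^2)\Big).\tag{19}$$

**Step 4: consistent coefficients.** Take $t=-\theta\sqrt d$ in (14), so that $\mathbb P(g_0\le t)=e^{-d\theta^2/2-o(d)}$. We show that the right side of (14) is exponentially smaller.

Intersect its event with the independent event $|\Pi\zeta_\perp|\le1$. This changes the probability by a positive factor that does not depend on $d$. Since $F_k$ lies in the range of $\Pi$, we then have $\langle F_k,\zeta_\perp\rangle=o_d(1)$.

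Put $\Upsilon=|g|/\sqrt d$. The event $|\Upsilon-1|>2\theta$ has probability at most $e^{-2d\theta^2+o(d)}$ and can be discarded. On what remains, (16) gives
$$\|p\|^2\le1-r^2+r^2(\Upsilon-\theta)^2+o_d(1).$$
Insert this into (17) and drop the nonnegative middle term. Since $d^{-1}\sum_\mu\mathbb E_\perp M_\mu\to\alpha\mathbb EM$, we find
$$\frac{\Upsilon^2-1}2-\frac1{dr^2}\sum_\mu U_\mu\ \ge\ \theta-\frac52\theta^2-\frac\gamma{\tau r^2}-o_d(1)=\theta\big(1-o(\nu^2)\big)-o_d(1).$$

Under our conditioning, $g$ and the $U_\mu$ are independent. We have
$$\mathbb Ee^{\theta(|g|^2-d)/2}\le e^{d(\theta^2/4+O(\theta^3))}.$$
By $\log x\le x-1$ and the law of large numbers, $d^{-1}\sum_\mu\log\mathbb E_\perp e^{-\theta U_\mu/r^2}$ is asymptotically at most the left side of (19). Chernoff's bound with parameter $\theta d$ therefore bounds the probability of the remaining event by
$$\exp\Big(-d\theta^2\Big[\frac12+\frac{\nu^2}{16}-o(\nu^2)\Big]+d\,o_d(1)\Big).$$
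For large $\alpha$ and small $\varrho$, this is exponentially smaller than $\mathbb P(g_0\le t)$. By (14), the probability of meeting $\mathcal K$ tends to zero. ∎

### D.3 Proofs of Results 2 and 3

By (13), minimizers lie w.h.p. in the compact set $q\le(\mathcal G_*+1)/\lambda$. The level $\mathcal G_*+\gamma$ is excluded on $\mathcal W$ by Lemma 8. It is excluded outside $\mathcal W$ by Lemma 7, since $\gamma<1/\alpha$. Lemmas 7 and 1 then give, w.h.p.,
$$\min\mathcal H_D\ge\mathcal G_*+\tfrac12\varepsilon^{3+26\eta}.$$
Since $\eta$ can be taken arbitrarily small, this and (13) prove Result 2.

Now consider the points of the same compact set at distance at least $\varepsilon^{3/2-2\eta}$ from $(m_*,s_*)$. By (4) and the definition of $\mathcal W$, they satisfy $\mathcal G(m,s)\ge\mathcal G_*+\varepsilon^{3-4\eta}/C$. By Lemmas 7 and 1, the objective there w.h.p. exceeds the upper bound (13). Every global minimizer thus has $(m,s)$ within $\varepsilon^{3/2-2\eta}$ of $(m_*,s_*)$. Equation (3) and $o_w=m/\sqrt q$ give Result 3, after decreasing $\eta$. ∎
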